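\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hm}{\mathcal H}
\DeclareMathOperator{\tr}{tr}

\title{Understanding When the Optimal Lipschitz Discriminator Has a Gradient:\\ One Extra Latent Dimension and the Monge Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz GANs are justified by the property that the gradient of the optimal discriminator at a generated sample points to a real sample. This presupposes that the gradient exists, which Rademacher's theorem cannot guarantee because generated samples fill a set of measure zero. We show that its existence is governed by the latent dimension $m$ and the data dimension $d$. If $m\le d$, there are data and an open set of generators for which every optimal discriminator is non-differentiable at most generated samples. If $m>d$, then for almost all weights of a sufficiently wide network, almost every generated sample is pulled by exactly one real sample. The canonical optimal discriminator is differentiable there, and Monge's problem has a unique solution. The same threshold holds for general costs: between closed manifolds, a generic smooth cost has optimal transport maps for all densities if and only if the source has the larger dimension. This includes pairs of manifolds on which the classical twist condition fails at every point for every cost.
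\end{abstract}

\section{Introduction}

The generator of a GAN learns from the gradient of the discriminator at generated samples. \citet{zhou18} showed that, for a broad family of Lipschitz-regularized objectives, this gradient points to a real sample when the discriminator is optimal. \citet{gul17} had proved the same for the Wasserstein objective, and the training rule of \citet{arj17} uses the same gradient.

All three statements assume that the gradient exists. A Lipschitz function on $\R^n$ is differentiable almost everywhere, but a generator with latent dimension $m<n$ puts its samples on a null set, and the discriminator is optimized against that very set. If a generated sample is pulled in two directions by two real samples, the discriminator has a crease there \citep{pet18}. \citet{zhou18} trace this difficulty to Monge's problem, which asks whether optimal transport is given by a map. They expect it to be mild for continuous generators and leave it unresolved.

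In this paper, we find the exact dimension threshold. Section~\ref{sec_fail} shows that continuity of the generator is not enough: when $m$ does not exceed the data dimension $d$, creases can pass through most generated samples and survive every small perturbation.

Section~\ref{sec_main} proves that \textbf{one extra latent dimension removes them}, for almost all weights and every objective in the family. The data need not be in general position and need not have a density.

Finally, Section~\ref{sec_cost} shows that the threshold belongs to optimal transport itself. Existence theorems for optimal maps usually rest on the twist condition. For a generic smooth cost, we replace it with the inequality $m>d$.

\begin{table}[h]
\centering
\caption{The gradient of the optimal discriminator at generated samples, for $m,d<n$.}
\begin{tabular}{|c|c|c|c|}
\hline
Regime & Weights & Gradient & Result\\ \hline
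$m<d$ & an open set & can be undefined at almost all samples & Theorem~\ref{thm_fail}\\ \hline
$m=d$ & an open set & can be undefined at a fraction $1-\varepsilon$ & Theorem~\ref{thm_fail}\\ \hline
$m>d$ & almost all & exists a.s.\ and points to one real sample & Theorem~\ref{thm_main}\\ \hline
\end{tabular}
\end{table}

\section{The Cause of Non-Differentiability: Mass Splitting}\label{sec_fail}

Let $P_z$ have a density on $\R^m$, let $g:\R^m\to\R^n$ be the generator, and let $P_g$ be the law of $g(z)$. Write $S_g$ and $S_r$ for the supports of $P_g$ and of the real distribution $P_r$. We assume that $S_r$ is compact and that $P_g$ has a finite first moment. The symbol $\dim$ denotes Hausdorff dimension, and $\Hm^m$ is $m$-dimensional Hausdorff measure.

Following \citet{zhou18}, the discriminator minimizes
\begin{equation}\label{eq_obj}
J(f)=\E_{x\sim P_g}[\phi(f(x))]+\E_{y\sim P_r}[\varphi(f(y))]+\lambda\,k(f)^2 ,
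\end{equation}
where $k(f)$ is the Lipschitz constant and $\lambda>0$. The losses $\phi,\varphi$ are convex and $C^2$, with $\phi'>0>\varphi'$ and $\phi'(a_0)+\varphi'(a_0)=0$ for some $a_0$. The \emph{Wasserstein objective} is $\phi(t)=t$, $\varphi(t)=-t$. Its minimizers are multiples of the Kantorovich potentials for $W_1(P_g,P_r)$.

\subsection{The real samples that pull a generated sample}

Given a minimizer $f^*$ with $k=k(f^*)$, define its \emph{canonical version}
\begin{equation}\label{eq_can}
\bar f(x)=\max_{y\in S_r}\,\big[f^*(y)-k|x-y|\big],
\end{equation}
and let $T(x)\subset S_r$ be the set of maximizers. We say that the points of $T(x)$ \emph{pull} $x$. The following facts are essentially known, and Appendix~\ref{app_basic} proves them.

\begin{lemma}\label{lem_basic}
Suppose $P_g\ne P_r$ and let $f^*$ minimize $J$. Then $k>0$, and:
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
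\item $\bar f$ also minimizes $J$, and $\bar f=f^*$ on $S_g\cup S_r$.
\item Let $x\in S_g\setminus S_r$. If $T(x)$ is one point, then $\bar f$ is differentiable at $x$. If $f^*$ or $\bar f$ is differentiable at $x$, its gradient equals $k(y-x)/|y-x|$ for every $y\in T(x)$.
\item The measures $\phi'(f^*)P_g$ and $-\varphi'(f^*)P_r$ have equal mass. Every optimal plan between them for the cost $|x-y|$ is concentrated on $\{(x,y):y\in T(x)\}$.
\end{enumerate}
\end{lemma}

The objective leaves $f^*$ partly free off the supports, so some minimizers have avoidable creases along $S_g$. The canonical version removes these. What remains is to count the points of $T(g(z))$.

\subsection{A smooth generator does not prevent splitting}

A segment midway between two parallel segments is the classical example of mass splitting \citep{vil09}. One might expect a small perturbation to break the tie. It does not.

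\begin{theorem}\label{thm_fail}
Let $1\le m\le d<n$. Let $P_z$ be uniform on $Q=[0,1]^m$, let $P_r$ be uniform on
\[
Q\times\mathbb S^{d-m}\times\{0\}\subset\R^m\times\R^{d-m+1}\times\R^{n-d-1},
\]
and let $g_0(z)=(z,0,0)$. For every objective \eqref{eq_obj} and every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\|g-g_0\|_{C^2(Q)}<\delta$, every minimizer $f^*$ is non-differentiable at $g(z)$ with probability at least $1-\varepsilon$. If $m<d$, the probability is one.
\end{theorem}

The proof is in Appendix~\ref{app_fail}. When $m=d$, the data form two sheets. A region of samples that serves only one sheet must double its volume during transport, and there is little room for such expansion.

\section{A General Solution: One Extra Latent Dimension}\label{sec_main}

\subsection{The main result}

Let $g_\theta$ be a fully connected network with activation $\sigma$ and an affine output layer. It has at least one hidden layer, and all hidden widths are at least $m$. The vector $\theta$ collects its weights and biases.

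\begin{theorem}\label{thm_main}
Let $m<n$ and assume one of the following.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item $S_r$ lies in a countable union $N$ of smooth submanifolds of dimension at most $d$, where $d<m$. The activation is real analytic and not a polynomial, and the last hidden layer has width at least $4m(m+1)$.
\item $S_r$ is any compact set with $\Hm^m(S_r)=0$, and the activation is the leaky ReLU.
\end{enumerate}
Then Lebesgue-almost every $\theta$ has the following property. For every objective \eqref{eq_obj}, every minimizer $f^*$, and $P_g$-almost every $x$, we have $x\notin S_r$, the set $T(x)$ is a single point, and $\bar f$ is differentiable at $x$ with
\begin{equation}\label{eq_grad}
\nabla\bar f(x)=k\,\frac{T(x)-x}{|T(x)-x|}.
\end{equation}
In case (i), one null set of weights serves all $P_z$ and all $P_r$ supported in $N$. Moreover, the latent codes $z$ for which $T(g_\theta(z))$ has several points form a set of dimension at most $m-1$.
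\end{theorem}

Case (i) covers tanh, softplus, swish and GELU. Case (ii) allows fractal data of any dimension below $m$. The proof is in Appendix~\ref{app_main}.

The inequality $m>d$ cannot be weakened for any of these architectures, because the neighborhood in Theorem~\ref{thm_fail} contains $g_\theta$ for an open set of weights. Indeed, if $\sigma$ is smooth and $\sigma'(b)\ne0$, then $(\sigma(b+tz)-\sigma(b))/(t\sigma'(b))\to z$ in $C^2$ on bounded sets as $t\to0$. A leaky ReLU network with large biases is affine on $Q$.

\subsection{Why one extra dimension is enough}

Write $c(z,y)=|g(z)-y|$, and let subscripts denote partial gradients. Suppose that $y$ and $y'$ both pull $g(z)$. Outside a null set of $z$, first-order optimality gives
\begin{equation}\label{eq_tie}
c_z(z,y)=c_z(z,y').
\end{equation}
The \emph{twist condition} says that \eqref{eq_tie} forces $y=y'$. There are $m$ equations in $2d$ unknowns, so one can hope for twist at typical points when $m>2d$. For $d<m\le 2d$ it may be impossible. For example, the Klein bottle does not embed in $\R^3$. With such data and $m=3$, the map $y\mapsto c_z(z,y)$ is never injective.

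We therefore also use optimality on the data side. For pulling pairs, the points $(y,p)$ with
\begin{equation}\label{eq_leaf}
p=c_y(z,y)
\end{equation}
lie in a set of dimension $d$ rather than $2d$. That set depends on the unknown discriminator and need not be smooth. However, the system \eqref{eq_tie}--\eqref{eq_leaf} does not involve the discriminator. For almost all weights, we show that no value of $(y,p)$ allows a solution $z$ to move along a curve, even formally. A Sard-type lemma then transfers the dimension bound from $(y,p)$ to $z$. So these ties occupy a set of dimension at most $d$, which is null once $m>d$.

\subsection{The gradient gives the optimal map and the training signal}

\begin{corollary}\label{cor}
Take the Wasserstein objective and weights $\theta$ with the property in Theorem~\ref{thm_main}.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item The optimal plan from $P_g$ to $P_r$ for the cost $|x-y|$ is unique and is induced by $T$.
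\item Let $\xi$ be independent standard Gaussian noise, and let $f_\varepsilon$ be any $1$-Lipschitz maximizer of $\E_{P_r}f-\E f(g(z)+\varepsilon\xi)$. Then $\nabla f_\varepsilon(g(z)+\varepsilon\xi)\to\nabla\bar f(g(z))/k$ in probability as $\varepsilon\to0$.
\item In case (i), if $P_z$ has bounded support, then $W_1(P_{g_\theta},P_r)$ is differentiable at $\theta$, with gradient
$-k^{-1}\,\E\big[D_\theta g_\theta(z)^{\top}\nabla\bar f(g_\theta(z))\big]$.
\end{enumerate}
\end{corollary}

Part (b) shows that \eqref{eq_grad} is not an artifact of choosing $\bar f$: every optimal discriminator gives this direction in the limit of small noise. Part (c) is the formula of \citet{arj17}, with the existence of both sides proved. See Appendix~\ref{app_cor}.

\section{General Costs: The Monge Problem Without Twist}\label{sec_cost}

Let $Z$ and $Y$ be closed smooth manifolds of dimensions $m\ge1$ and $d$, embedded in Euclidean spaces. A set $\Gamma\subset Z\times Y$ is \emph{$c$-monotone} if
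\[
c(z,y)+c(z',y')\le c(z,y')+c(z',y)\qquad\text{for all }(z,y),(z',y')\in\Gamma .
\]
The support of every optimal plan for a continuous cost has this property \citep{vil09}. We say that $\Gamma$ \emph{splits} at $z$ if it contains $(z,y)$ and $(z,y')$ with $y\ne y'$.

\begin{theorem}\label{thm_cost}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item Let $m>d$. There is a dense $G_\delta$ set of costs $c\in C^\infty(Z\times Y)$ for which every $c$-monotone set splits only on a set of dimension at most $m-1$. For these costs, every absolutely continuous $\mu$ on $Z$ and every $\nu$ on $Y$ have a unique optimal plan, and it is induced by a map. For any smooth $c_0$, the set contains $c_0+q$ for almost every polynomial $q$ of degree at most $4d+5$.
\item Let $m\le d$. For each cost in an open dense subset of $C^\infty(Z\times Y)$, there are marginals with smooth densities for which no optimal plan is induced by a map.
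\end{enumerate}
\end{theorem}

The cost in (a) is chosen before the marginals. Exchanging $Z$ and $Y$ if necessary, we also see that whenever $m\ne d$, a generic smooth cost has a unique optimal plan for all pairs of densities. The case $m=d$ of (b) is due to \citet{mr16}. Appendix~\ref{app_cost} proves both parts.

\section{Conclusion}

We have determined when the gradient on which Lipschitz GANs rely can be guaranteed to exist. For almost all generators it exists, and points to a single real sample, once the latent dimension exceeds the data dimension. Otherwise it can fail to exist on an open set of generators. The same inequality decides whether Monge's problem on closed manifolds is solvable for a generic cost.

\textbf{Remark 1:} The results concern optimal discriminators at fixed weights. They do not assert that training converges, or that a trained network attains the optimum.

\textbf{Remark 2:} We do not settle whether smooth activations allow arbitrary data of dimension below $m$. Nor do we settle whether generic costs have unique plans for all densities when $m=d$.

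\section{Related Work}

\citet{gul17} and \citet{zhou18,zhou19} assume that the optimal discriminator is differentiable. \citet{milne21} and \citet{malik24} obtain its gradient by assuming that the generated distribution has a density on $\R^n$. \citet{pet18} show that splitting causes non-differentiability. \citet{houd23} show that the gradient formula can fail, and establish it in semi-discrete and entropic settings.

For the Euclidean distance, optimal maps exist between densities on $\R^n$ \citep{cfm02}. Between hypersurfaces, \citet{gm00} exhibit splitting for the quadratic cost. Existence results for general costs assume some form of twist \citep{cdp14}, also in unequal dimensions \citep{mp20}. \citet{mr16} construct special smooth costs with unique plans for all densities, and prove generic uniqueness for fixed marginals. \citet{moa20} show that uniquely minimizing costs are dense among continuous costs. To our knowledge, generic existence of optimal maps for all marginals in the range $d<m\le2d$ is new.

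Several tools are adapted from other work. The ring argument in Lemma~\ref{lem_proj} follows the Jacobian extensions of \citet{board67} and the desingularization method of \citet{wilkie96}. Its covering step comes from the proof of Sard's theorem. Lemma~\ref{lem_mono} is Minty's parametrization, used in transport by \citet{mpw12}, and Lemma~\ref{lem_ray} is a standard estimate on transport rays \citep{cfm02}. The parameter counts follow \citet{syc91}. Lemma~\ref{lem_rich} is a finite witness argument in the manner of \citet{sontag02} and \citet{amir23}. The almost sure injectivity in Appendix~\ref{app_relu} is that of \citet{bgs20}.

\appendix

\section{Proof of Lemma~\ref{lem_basic}}\label{app_basic}

Suppose $f^*$ is a constant $\alpha$. Then $\phi'(\alpha)+\varphi'(\alpha)=0$. For bounded Lipschitz $h$, the derivative of $J(\alpha+th)$ at $t=0$ is $\phi'(\alpha)(\E_{P_g}h-\E_{P_r}h)$. It must vanish, so $P_g=P_r$. Hence $k>0$.

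(a) The function $\bar f$ is $k$-Lipschitz, is at most $f^*$, and equals $f^*$ on $S_r$. Since $\phi$ is strictly increasing, $J(\bar f)\le J(f^*)$, with strict inequality unless $\bar f=f^*$ holds $P_g$-a.e. Continuity extends the equality to $S_g$.

(b) Near $x$, \eqref{eq_can} is the maximum of a compact family of smooth functions. By Danskin's theorem it is differentiable where the maximizer is unique. If $y\in T(x)$, both $f^*$ and $\bar f$ increase at rate $k$ along the segment from $x$ to $y$. A gradient of norm at most $k$ must then equal $k(y-x)/|y-x|$.

(c) By (a), $f^*$ is bounded above on $S_g$. Also, $\phi$ is Lipschitz on every half-line $(-\infty,C]$. Let $f$ be $k$-Lipschitz and bounded above on $S_g$. The penalty does not increase along the segment from $f^*$ to $f$, so differentiation at $f^*$ gives
\[
\int(f-f^*)\,\phi'(f^*)\,dP_g+\int(f-f^*)\,\varphi'(f^*)\,dP_r\ge0 .
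\]
The choices $f=f^*\pm1$ show that the masses agree. Truncation extends the inequality to all $k$-Lipschitz $f$. Thus $f^*/k$ is a Kantorovich potential for the two measures. By Kantorovich--Rubinstein duality, every optimal plan satisfies $f^*(y)-f^*(x)=k|x-y|$ almost everywhere. \qed

\paragraph{Compactness of minimizers.}
Suppose $S=S_g\cup S_r$ is compact. If $f>a_0$ on $S$, lowering $f$ by a constant until $\min_Sf=a_0$ does not increase $J$, because $\phi'$ and $\varphi'$ are nondecreasing. The case $f<a_0$ is symmetric. So we may normalize $\min_Sf\le a_0\le\max_Sf$. Convexity gives
\[
J(f)\ge J(a_0)-\phi'(a_0)\,k(f)\,W_1(P_g,P_r)+\lambda k(f)^2 .
\]
Hence $J(f)\le J(a_0)$ forces $k(f)\le\phi'(a_0)W_1(P_g,P_r)/\lambda$. By Arzel\`a--Ascoli, minimizers exist. Normalized minimizers are precompact for locally uniform convergence when the supports stay in a fixed bounded set.

\section{Proof of Theorem~\ref{thm_fail}}\label{app_fail}

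Take any sequence $g_j\to g_0$ in $C^2(Q)$ with normalized minimizers $f_j$. It suffices to show that, along a subsequence, the probability of differentiability tends to zero, and is eventually zero when $m<d$. Write real samples as $y=(w,\omega,0)$.

\paragraph{Step 1: the limit problem.}
Pass to a subsequence with $f_j\to f$ locally uniformly and $k(f_j)\to k\ge k(f)$. For every Lipschitz $f'$,
\[
J_{g_0}(f)\le\lim J_{g_j}(f_j)\le\lim J_{g_j}(f')=J_{g_0}(f').
\]
So $f$ is optimal for $g_0$. Taking $f'=f$ gives $k=k(f)$, which is positive by Lemma~\ref{lem_basic}.

Put $\alpha=\E_{P_{g_0}}f$. We have $f(z,\omega,0)\le f(z,0,0)+k$. If this were strict somewhere on $Q\times\mathbb S^{d-m}$, Jensen's inequality would show that $(x_1,x_2,x_3)\mapsto\alpha+k|x_2|$ has a smaller objective. So equality holds, and the Lipschitz bound yields
\[
f(z',0,0)-f(z,0,0)\le k\big(\sqrt{1+|z-z'|^2}-1\big).
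\]
The right side is quadratic in $|z-z'|$. Therefore $f=\alpha$ on $g_0(Q)$ and $f=\alpha+k$ on $S_r$.

From now on, $g$ and $T$ belong to the index $j$, and $o(1)$ denotes quantities that tend to zero uniformly. Pulling pairs satisfy $|g(z)-y|=1+o(1)$, so $|w-z|\le\rho$ for some $\rho=o(1)$. The two densities in Lemma~\ref{lem_basic}(c) converge uniformly to the same positive constant. Hence
\begin{equation}\label{eq_mass}
P_r\big(T(g(A))\big)\ge(1-o(1))\,|A|\qquad\text{for every Borel }A\subset Q .
\end{equation}

\paragraph{Step 2: the branches of $T$.}
The function $u=f_j\circ g/k(f_j)$ is a maximum of uniformly $C^2$ functions, so it is semiconvex. By Alexandrov's theorem, $\nabla u$ is differentiable almost everywhere relative to its domain. Hence there is a Borel set $Q'\subset\operatorname{int}Q$ of full measure on which $D^2u$ exists, and which is a countable union of Borel sets where $\nabla u$ is Lipschitz.

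If $y$ pulls $g(z)$ with $z\in Q'$, then $u+c(\cdot,y)$ is minimal at $z$, where $c(z,y)=|g(z)-y|$. For $g_0$ we have $-c_z=(w-z)/\sqrt{1+|w-z|^2}$. The first- and second-order conditions therefore read
\begin{equation}\label{eq_foc}
\nabla u(z)=w-z+R_\omega(z,w),\qquad H(z):=I+D^2u(z)\succeq-o(1)I .
\end{equation}
Here $R_\omega$ has supremum norm and Lipschitz constant $o(1)$ on the convex set $\{z,w\in Q:|w-z|\le\rho\}$. In particular, $\operatorname{Lip}(u)=o(1)$.

For each $\omega$, \eqref{eq_foc} determines at most one $w=w_\omega(z)$. Let $Q_\omega\subset Q'$ be the set of $z$ pulled by a sample with that $\omega$. With $G(z)=z+\nabla u(z)$, increments on $Q_\omega$ satisfy
\[
|\Delta w_\omega-\Delta G|\le o(1)\,(|\Delta z|+|\Delta G|).
\]
So $w_\omega$ is Lipschitz on each of countably many pieces, and its approximate derivative differs from $H$ by at most $o(1)(1+\|H\|)$. Put $\tau=\tr H/m$. The inequality of arithmetic and geometric means, applied to singular values, gives
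\begin{equation}\label{eq_det}
|\det Dw_\omega|^{1/m}\le(1+o(1))\,\tau+o(1)\qquad\text{a.e. on }Q_\omega .
\end{equation}

Let $U$ be the set of $z\in Q'$ for which $T(g(z))$ is one point. The point $g(z)$ lies inside the convex cylinder $\{|x_2|<1\}$, so a ray from it meets $S_r$ at most once. By Lemma~\ref{lem_basic}(b), $f_j$ is non-differentiable at $g(z)$ for all $z\in Q'\setminus U$. It remains to bound $|U|$.

\paragraph{Step 3: the case $m<d$.}
The sets $U\cap Q_\omega$ are disjoint, so all but countably many are null. For those $\omega$, the set $w_\omega(U\cap Q_\omega)$ is null too. The uniform measure on $\mathbb S^{d-m}$ has no atoms, so Fubini's theorem gives $P_r(T(g(U)))=0$. By \eqref{eq_mass}, $|U|=0$.

\paragraph{Step 4: the case $m=d$.}
Now $\omega=\pm1$. The area formula and \eqref{eq_mass} give
\[
\tfrac12\sum_{\omega=\pm1}\mathbf 1_{Q_\omega}|\det Dw_\omega|\ge1-o(1)\qquad\text{a.e.}
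\]
On $U$ only one term is present. By \eqref{eq_det}, $\tau\ge1+(2^{1/m}-1)\mathbf 1_U-o(1)$ almost everywhere. On the other hand, semiconvexity along coordinate lines gives $\int_Q\partial_{ii}u\le2\operatorname{Lip}(u)$. Thus $\int_Q\tau\le1+o(1)$, and so $|U|=o(1)$. \qed

\section{Dimension Estimates}\label{app_tools}

Let $E(a,z,w)$ be a smooth vector-valued function on an open subset of a Euclidean space. Call a zero $(a,z,w)$ \emph{flat} if there is a smooth curve $(z(s),w(s))$ through $(z,w)$, with $\dot z(0)\ne0$, such that $E(a,z(s),w(s))$ vanishes to infinite order at $s=0$. The parameter $a$ stays fixed along the curve.

\begin{lemma}\label{lem_proj}
If $E$ has no flat zero, then for every set $\Lambda$ of parameters,
\[
\dim\{z:\ E(a,z,w)=0\text{ for some }a\in\Lambda\text{ and some }w\}\le\dim\Lambda .
\]
\end{lemma}

\begin{proof}
Write $\xi=(z,w)\in\R^l$. Let $\mathcal R$ be the ring generated over $\mathbb Z$ by the components of $E$ and all their $\xi$-derivatives. It is countable and closed under $\xi$-differentiation.

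Fix a zero $P$, and let $I$ be the set of elements of $\mathcal R$ that vanish at $P$. Choose $F=(F_1,\dots,F_r)$ in $I$ whose $\xi$-gradients at $P$ form a basis of $\operatorname{span}\{\nabla_\xi G(P):G\in I\}$. Split the coordinates as $\xi=(\xi',\eta)$ so that $\Delta=\det\partial_{\xi'}F$ is nonzero at $P$. If $r=0$, take $\Delta=1$. The vector fields
\[
V_j=\Delta\,\partial_{\eta_j}-\big(\operatorname{adj}(\partial_{\xi'}F)\,\partial_{\eta_j}F\big)\cdot\partial_{\xi'}
\]
have coefficients in $\mathcal R$ and satisfy $V_jF\equiv0$. For $G\in I$, the gradient $\nabla_\xi G(P)$ is a combination of the $\nabla_\xi F_i(P)$, so $V_jG(P)=0$. Thus $V_jI\subset I$.

The components of $E$ lie in $I$. So $E$ vanishes to infinite order along the integral curve of $V_j$ through $P$. Since $P$ is not flat, $V_jz(P)=0$. The components of $V_jz$ therefore lie in $I$, and
\begin{equation}\label{eq_words}
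V_{j_1}\cdots V_{j_q}z\,(P)=0\qquad\text{for all }q\ge1\text{ and all }j_1,\dots,j_q .
\end{equation}
The manifold $\{F=0,\ \Delta\ne0\}$ has local coordinates $(a,\eta)$. In them $V_j=\Delta\,\partial_{\eta_j}$, and $z=\zeta(a,\eta)$ for a smooth function $\zeta$. By \eqref{eq_words} and induction, all $\eta$-derivatives of $\zeta$ of positive order vanish at $P$. This is vacuous if $r=l$.

There are countably many choices of $F$ and of the splitting. Each resulting manifold is covered by countably many compact coordinate boxes $B\times B'$. Fix one, and let $\Sigma$ be the set of its points where all $\eta$-derivatives of $\zeta$ of positive order vanish. It suffices to bound the dimension of $A=\zeta(\Sigma\cap(\Lambda\times B'))$.

Fix an integer $q\ge1$ and a set $D\subset B$ of diameter at most $\delta\le1$. Divide $B'$ into $O(\delta^{-l/q})$ cells of diameter at most $\delta^{1/q}$. Suppose the product of $D$ and a cell contains $(a_1,\eta_1)\in\Sigma$. On that product, Taylor's theorem gives
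\[
|\zeta(a,\eta)-\zeta(a_1,\eta_1)|\le C|a-a_1|+C_q|\eta-\eta_1|^q=O(\delta).
\]
So the part of $A$ that comes from $D$ is covered by $O(\delta^{-l/q})$ sets of diameter $O(\delta)$. Hence $\Hm^t(\Lambda)=0$ implies $\Hm^{t+l/q}(A)=0$. Let $q\to\infty$ and $t\downarrow\dim\Lambda$.
\end{proof}

\begin{lemma}\label{lem_mono}
Let $Z,Y$ be manifolds of dimensions $m,d$. Let $c$ be smooth on an open set $O\subset Z\times Y$, and let $\Gamma\subset O$ be $c$-monotone. Then:
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item $\Lambda_\Gamma=\{(y,c_y(z,y)):(z,y)\in\Gamma\}$ has dimension at most $d$.
\item Outside a set of $z$ of dimension at most $m-1$, we have $c_z(z,y)=c_z(z,y')$ whenever $(z,y),(z,y')\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cover $O$ by countably many products $B_1\times B_2\subset O$ of closed coordinate balls. Take two points of $\Gamma$ in one product, and let $p,p'$ be their values of $c_y$. Monotonicity and Taylor's theorem give $(p-p')\cdot(y-y')\le C|y-y'|^2$. With $t=(C+1)y-p$, this says $(t-t')\cdot(y-y')\ge|y-y'|^2$. So $y$, and then $p$, is a Lipschitz function of $t\in\R^d$.

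(b) Work on one of countably many sets $B_1\times(B_2\cup B_2')\subset O$. The same estimate in the variable $z$ shows that $z\mapsto\{Cz-c_z(z,y):(z,y)\in\Gamma\}$ is a monotone operator there. A monotone operator on $\R^m$ takes more than one value only on a countably $(m-1)$-rectifiable set \citep{aa99}.
\end{proof}

\begin{lemma}\label{lem_ray}
Let $F$ be $1$-Lipschitz on a Euclidean space. Consider the pairs $(q,e)$ with $|e|=1$ and $F(q\pm te)=F(q)\pm t$ for some $t>0$. They lie on countably many Lipschitz graphs $e=e(q)$.
\end{lemma}

\begin{proof}
Suppose the same $t$ works for $(q,e)$ and $(q',e')$. Put $v=t(e+e')$ and $h=q-q'$. Apply the Lipschitz bound from $q'-te'$ to $q+te$, and from $q-te$ to $q'+te'$. Adding gives $|v+h|+|v-h|\ge4t$. Hence $|v|^2+|h|^2\ge4t^2$, that is, $t|e-e'|\le|q-q'|$. Now take $t=1,\frac12,\frac13,\dots$
\end{proof}

\paragraph{Counting principle.}
Consider a smooth system of $r$ equations in fewer than $r$ unknowns and a parameter $\theta$. Suppose its derivative in $\theta$ is onto at every solution. The solution set is then a manifold of dimension less than that of $\theta$. Its projection is null, so for almost every $\theta$ there is no solution.

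\paragraph{Normalized curves.}
Fix $K\ge1$. A curve $z(s)$ in $\R^m$ is \emph{normalized} if it is a polynomial of degree at most $K$ and $z_i(s)=z_i(0)+s$ for some $i$. For each $i$, these curves have $m+(m-1)K$ parameters. We write the arguments for $i=1$. After reparametrization, every curve with $\dot z(0)\ne0$ agrees with a normalized curve up to $O(s^{K+1})$.

For a normalized curve and a smooth function $\psi$, let
\[
L_z\psi=\Big(\tfrac{d^j}{ds^j}\nabla\psi(z(s))\big|_{s=0}\Big)_{0\le j\le K}\in\R^{m(K+1)} .
\]
The map $L_z$ is onto. Indeed, given a smooth $v(s)\in\R^m$, put $s=x_1-z_1(0)$ and
\[
\psi(x)=\int_0^sv\cdot\dot z+\sum_{i\ge2}v_i(s)\big(x_i-z_i(s)\big).
\]
Then $\nabla\psi(z(s))=v(s)$.

\section{Proof of Theorem~\ref{thm_cost}}\label{app_cost}

\subsection{The case $m>d$}

Use countably many charts. On the open set where $y\ne y'$, consider
\begin{equation}\label{eq_E}
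E\big((y,p),z,y'\big)=\big(c_y(z,y)-p,\ \ c_z(z,y)-c_z(z,y')\big),
\end{equation}
with parameter $a=(y,p)$ and $w=y'$. A flat zero gives a point $y$, a normalized curve $z(s)$, and a polynomial curve $y'(s)$ of degree at most $K$ with $y'(0)\ne y$, such that
\begin{equation}\label{eq_jet}
\tfrac{d}{ds}c_y(z(s),y)=O(s^K),\qquad c_z(z(s),y)-c_z(z(s),y'(s))=O(s^{K+1}).
\end{equation}
These are $dK+m(K+1)$ equations in $d+[m+(m-1)K]+d(K+1)$ unknowns. Therefore
\begin{equation}\label{eq_count}
\#\text{equations}-\#\text{unknowns}=K-2d .
\end{equation}

Take $K=2d+1$ and $c=c_0+q$. Polynomials of degree at most $2K+3=4d+5$ realize arbitrary Taylor expansions of order $K+1$ at two distinct points. At $(z(0),y'(0))$, prescribe the zero expansion. At $(z(0),y)$, prescribe that of
\[
(z,\tilde y)\mapsto\psi(z)+\chi(z)\cdot(\tilde y-y),
\]
where $\psi$ and $\chi$ are arbitrary. Up to the stated orders, this changes the two expressions in \eqref{eq_jet} by $\frac d{ds}\chi(z(s))$ and $\nabla\psi(z(s))$. Both changes are arbitrary, so the derivative of the system in $q$ is onto. By the counting principle, \eqref{eq_jet} has no solution for almost every $q$.

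Costs for which \eqref{eq_jet} has no solution in a given compact set of unknowns form an open set. So the costs with no solution form a $G_\delta$ set, which is dense by the previous paragraph.

Fix such a cost and a $c$-monotone set $\Gamma$. Suppose $\Gamma$ splits at a point $z$ outside the exceptional set of Lemma~\ref{lem_mono}(b). Then $E(a,z,y')=0$ for some $a\in\Lambda_\Gamma$ and some $y'$. By Lemmas~\ref{lem_proj} and~\ref{lem_mono}(a), these $z$ form a set of dimension at most $d\le m-1$.

Thus every optimal plan with absolutely continuous first marginal is induced by a map. The average of two optimal plans is optimal, so their maps agree almost everywhere. \qed

\subsection{The case $m\le d$}

The costs whose mixed Hessian $c_{zy}$ has rank $m$ somewhere form an open dense set. Fix one, with coordinates on $Z$ in which this happens at $z=0$. The image of $y\mapsto c_z(0,y)$ has interior points, so by Sard's theorem it contains a regular value $p$. The fiber over $p$ is a nonempty closed manifold of dimension $d-m$. It has at least two points even when $d=m$, since a map from a closed $m$-manifold to $\R^m$ has degree zero modulo $2$.

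Put $u(z)=p\cdot z-C|z|^2$. Choose $C$ so that every $c(\cdot,y)-u$ is strongly convex on a closed ball $B$ around $0$. For a sufficiently small open ball $B'\subset B$ around $0$, let
\[
\Gamma=\{(z,y)\in B'\times Y:\ c_z(z,y)=\nabla u(z)\}.
\]
By strong convexity, $\Gamma$ projects diffeomorphically onto an open subset of $Y$. Since $p$ is a regular value, its projection to $B'$ is a proper submersion. All fibers are therefore diffeomorphic to the one over $0$.

Let $\pi$ be a probability measure on $\Gamma$ whose density is a smooth bump function of $z$. Both marginals have smooth densities. With $v(y)=\min_B[c(\cdot,y)-u]$, we have $c\ge u+v$ on $B\times Y$. Equality holds on $\Gamma$, and for each $y$ it holds at exactly one $z$. So $\pi$ is the unique optimal plan between its marginals. Its conditional laws given $z$ have full support in the fibers, so it is not induced by a map. \qed

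\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

We show that $P_g(S_r)=0$ and that $T(x)$ is one point for $P_g$-almost every $x$. The first fact does not involve the discriminator and gives $P_g\ne P_r$. Lemma~\ref{lem_basic}(b) then yields \eqref{eq_grad}.

\subsection{Analytic activations}

Write
\[
g(z)=b+\sum_{j=1}^MW_j\psi_j(z),\qquad\psi_j=\sigma(u_j\cdot h+\beta_j),\qquad W_j\in\R^n,
\]
where $h$ is the composition of the earlier layers, or the identity if there are none. Put $K=2m+1$, so that $M\ge2m(K+1)$.

Some $m\times m$ minor of $Dh(0)$ is a nonzero analytic function of the earlier weights. So for almost all of them, $h$ is an immersion outside a proper analytic subset of $\R^m$. That subset has dimension at most $m-1$. We discard it and call its complement $Z$. All curves below start in $Z$.

We choose the remaining weights layer by layer. The exceptional weights are projections of locally closed solution sets, so they form measurable sets and Fubini's theorem applies.

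\begin{lemma}\label{lem_rich}
For almost all $(u_j,\beta_j)_{j\le M}$, the vectors $L_z\psi_1,\dots,L_z\psi_M$ span $\R^{m(K+1)}$ for every normalized curve.
\end{lemma}

\begin{proof}
For a normalized curve $z$ and a unit vector $\ell$, put
\[
G(z,\ell;u,\beta)=\ell\cdot L_z\,\sigma(u\cdot h+\beta).
\]
This function is smooth, and analytic in $(u,\beta)$. Suppose it vanishes for all $(u,\beta)$. Differentiating in $u$ at $0$ gives $\sigma^{(|\alpha|)}(\beta)\,\ell\cdot L_z(h^\alpha)=0$ for every multi-index $\alpha$. As $\sigma$ is not a polynomial, $\ell\cdot L_z$ annihilates all polynomials in $h$. These realize every finite Taylor expansion at $z(0)$, because $h$ is an immersion. This contradicts the surjectivity of $L_z$.

So at every zero of $G$, some derivative $\partial^\alpha_{(u,\beta)}G$ vanishes and has a nonzero gradient in $(u,\beta)$. If spanning fails, there are therefore $z$, $\ell$ and multi-indices $\alpha_1,\dots,\alpha_M$ with
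\[
\partial^{\alpha_j}G(z,\ell;u_j,\beta_j)=0,\qquad\nabla_{(u,\beta)}\partial^{\alpha_j}G(z,\ell;u_j,\beta_j)\ne0\qquad(j\le M).
\]
The pair $(z,\ell)$ has $m+(m-1)K+m(K+1)-1<M$ parameters. Apply the counting principle to each of the countably many choices of multi-indices.
\end{proof}

Fix such weights. For a normalized curve, put $\gamma(s)=g(z(s))$ and $A_i(s)=\partial_ig(z(s))$ for $2\le i\le m$. The vectors $\dot z(s),\partial_2,\dots,\partial_m$ form a basis of $\R^m$. So Lemma~\ref{lem_rich} shows that the linear map
\begin{equation}\label{eq_free}
(W,b)\longmapsto\big(\gamma(0),\ \gamma^{(j+1)}(0),\ A_i^{(j)}(0)\big)_{0\le j\le K,\ 2\le i\le m}
\end{equation}
is onto.

Cover $N$ by countably many parametrized smooth submanifolds of dimension exactly $d$, and let $Y$ be their disjoint union. We use the same letter for a point of $Y$ and its position in $\R^n$. The cost $c(z,y)=|g(z)-y|$ is smooth where $g(z)\ne y$. Write
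\[
e=\frac{g(z)-y}{|g(z)-y|},\qquad e'=\frac{g(z)-y'}{|g(z)-y'|}.
\]
Then $c_z=Dg^\top e$ and $c_y=-(e\cdot B_1,\dots,e\cdot B_d)$, where $B_1,\dots,B_d$ is the coordinate basis of the tangent space $T_yY$.

\paragraph{Step 1: the main system.}
We claim that for almost all $(W,b)$, the system \eqref{eq_E} has no flat zero in the open set
\[
\Omega=\{\,g(z)\notin\{y,y'\},\ \ e\ne e',\ \ e\notin T_yY\,\}.
\]
Let $\Pi$ be the orthogonal projection onto $e^\perp$. Along a curve with $y$ fixed, $\dot e=\Pi\dot\gamma/|\gamma-y|$. So \eqref{eq_jet} is equivalent to
\[
\dot\gamma\cdot\Pi B_l=O(s^K),\qquad\dot\gamma\cdot(e-e')=O(s^{K+1}),\qquad A_i\cdot(e-e')=O(s^{K+1}),
\]
for $1\le l\le d$ and $2\le i\le m$.

The vectors $\Pi B_1,\dots,\Pi B_d$ and $e-e'$ are linearly independent at $s=0$. Indeed, the first $d$ are independent because $e\notin T_yY$. They are orthogonal to $e$, while $(e-e')\cdot e>0$.

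Group the equations by the order $j$ of the derivative in $s$. The $j$-th group involves derivatives of $\gamma$ up to order $j+1$ and of the $A_i$ up to order $j$. It is affine in $\gamma^{(j+1)}(0)$ and the $A_i^{(j)}(0)$, and its linear part is onto by the independence just shown. So the Jacobian in the variables \eqref{eq_free} is block triangular with surjective diagonal blocks, and the derivative in $(W,b)$ is onto. Since $K>2d$, the claim follows from \eqref{eq_count} and the counting principle.

\paragraph{Step 2: lines.}
Consider the system
\[
E_0\big((q,v),z,t\big)=g(z)-q-tv,
\]
with parameter $(q,v)\in\R^n\times(\R^n\setminus\{0\})$. A flat zero gives a normalized curve, a unit vector $v$, and numbers $t_j$ with $\gamma^{(j)}(0)=t_jv$ for $1\le j\le K$. These are $nK$ equations in $m+mK+n-1$ unknowns. The difference is
\[
(n-m)(K-1)-2m+1\ge1 .
\]
By \eqref{eq_free} and the counting principle, $E_0$ has no flat zero for almost all $(W,b)$. Lemma~\ref{lem_proj} then gives, for every $\Lambda$,
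\begin{equation}\label{eq_lines}
\dim\{z\in Z:\ g(z)\in q+\R v\text{ for some }(q,v)\in\Lambda\}\le\dim\Lambda .
\end{equation}

\paragraph{Step 3: conclusion.}
The weights are now fixed, and the conditions imposed on them depend only on $N$. Taking $\Lambda=N\times\{v\}$ in \eqref{eq_lines}, for any one $v\ne0$, gives $\dim\{z\in Z:g(z)\in N\}\le d$. In particular, $P_g(S_r)=0$.

Let $f^*$ be any minimizer, and put
\[
\Gamma=\{(z,y)\in Z\times Y:\ g(z)\notin S_r,\ y\in T(g(z))\}.
\]
Adding two maximality inequalities from \eqref{eq_can} shows that $\Gamma$ is $c$-monotone. Suppose $(z,y),(z,y')\in\Gamma$, where $y$ and $y'$ are distinct points of $\R^n$. There are three cases.

\begin{enumerate}[leftmargin=20pt]
\item \emph{$e=e'$.} The nearer point, say $y$, lies in the interior of the segment from $g(z)$ to $y'$, along which $\bar f/k$ has slope one. By Lemma~\ref{lem_ray}, $(y,-e)$ lies on countably many Lipschitz graphs over subsets of $N$. By \eqref{eq_lines}, these $z$ form a set of dimension at most $d$.
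\item \emph{$e\in T_yY$.} Then $e$ is a smooth function of $(y,c_y(z,y))\in\Lambda_\Gamma$. By Lemma~\ref{lem_mono}(a), the pairs $(y,e)$ form a set of dimension at most $d$. Again \eqref{eq_lines} gives dimension at most $d$ for these $z$.
\item \emph{Neither holds.} Outside the exceptional set of Lemma~\ref{lem_mono}(b), we obtain a zero of \eqref{eq_E} in $\Omega$ with parameter in $\Lambda_\Gamma$. Step 1 and Lemmas~\ref{lem_proj} and~\ref{lem_mono}(a) give dimension at most $d$ for these $z$.
\end{enumerate}

All exceptional sets have dimension at most $\max(d,m-1)=m-1$, so they are $P_z$-null. \qed

\subsection{Leaky ReLU activation}\label{app_relu}

There are finitely many activation patterns. For each pattern, the hidden layers act as an affine map, which has rank $m$ for almost all hidden weights. On the corresponding region $g(z)=Az+b$, where $(A,b)$ is a surjective linear function of the output weights and biases. So it suffices to treat one pattern and almost every $(A,b)$. Let $L$ be the range of $A$.

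\paragraph{Step 1: generic properties.}
Almost every $A$ has rank $m$. Since $\Hm^m(S_r)=0$, this already gives $P_g(S_r)=0$. Since $m<n$, Fubini's theorem gives $P_r(b+L)=0$ for almost every $b$.

Next fix $y\in S_r$. The set of directions $D=\{(y'-y)/|y'-y|:y'\in S_r\setminus\{y\}\}$ is $\Hm^m$-null. Let $A$ range over a bounded set of matrices. Those $A$ for which $A^\top$ annihilates some unit vector in a given ball of radius $r$ have measure $O(r^m)$. Covering $D$ by such balls shows that almost every $A^\top$ annihilates no element of $D$.

By Fubini's theorem, for almost every $(A,b)$ there is thus a set $S'\subset S_r\setminus(b+L)$ of full $P_r$-measure such that
\begin{equation}\label{eq_inj}
y\in S',\quad y'\in S_r,\quad A^\top(y-y')=0\qquad\Longrightarrow\qquad y'=y .
\end{equation}
By Lemma~\ref{lem_basic}(c), $T(x)$ meets $S'$ for $P_g$-almost every $x$.

\paragraph{Step 2: reduction to a half-space.}
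Let $\Pi$ be the orthogonal projection onto $L$. Define the $1$-Lipschitz map
\[
\kappa(y)=\big(\Pi(y-b),\ |(I-\Pi)(y-b)|\big)\in L\times[0,\infty).
\]
For $x\in b+L$ we have $|x-y|=|\kappa(x)-\kappa(y)|$. The function
\[
F(q)=\max_{y\in S_r}\big[f^*(y)/k-|q-\kappa(y)|\big]
\]
is $1$-Lipschitz on $L\times\R$. For $x\in b+L$ and $y\in T(x)$, it has slope one along the segment from $\kappa(x)$ to $\kappa(y)$.

By Rademacher's theorem, the restriction of $\bar f$ to $b+L$ is differentiable $\Hm^m$-almost everywhere. Consider such a point $x\notin S_r$ for which $T(x)$ meets $S'$. For each $y\in T(x)$, the function $\bar f+k|\cdot-y|$ is minimal at $x$. So $\Pi(y-x)/|y-x|$ is the same for all $y\in T(x)$. The unit vector
\[
e=\frac{\kappa(y)-\kappa(x)}{|y-x|}
\]
has a nonnegative last coordinate, so it too is independent of $y\in T(x)$. That coordinate $e_{m+1}$ is positive because $T(x)$ meets $S'$.

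\paragraph{Step 3: conclusion.}
Suppose $\kappa(T(x))$ has two points. The nearer one, $q$, is interior to a segment of slope one in direction $e$. By Lemma~\ref{lem_ray}, $(q,e)$ lies on countably many Lipschitz graphs over subsets of the $\Hm^m$-null set $\kappa(S_r)$. The point
\[
\kappa(x)=q-\frac{q_{m+1}}{e_{m+1}}\,e
\]
is a locally Lipschitz function of $(q,e)$. So these $x$ form an $\Hm^m$-null set, whose preimage under $z\mapsto Az+b$ is $P_z$-null.

For every other $x$ considered in Step 2, the map $\kappa$ is constant on $T(x)$. Then \eqref{eq_inj} shows that $T(x)$ is one point. \qed

\section{Proof of Corollary~\ref{cor}}\label{app_cor}

Part (a) follows from Theorem~\ref{thm_main} and Lemma~\ref{lem_basic}(c).

For the other parts we use a consequence of uniqueness. Let $(z,y_j)$ be couplings of $P_z$ and $P_r$ with $\E|g(z)-y_j|\to W_1(P_g,P_r)$. Every weak limit is optimal, so by (a) their laws converge to that of $(z,T(g(z)))$. Approximate $T\circ g$ in $L^1(P_z)$ by bounded continuous maps $\tilde T$, and test against $|y-\tilde T(z)|$. This gives
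\begin{equation}\label{eq_stab}
|y_j-T(g(z))|\to0\quad\text{in probability.}
\end{equation}

(b) Put $x_\varepsilon=g(z)+\varepsilon\xi$, and couple it optimally with $y_\varepsilon\sim P_r$. The law of $x_\varepsilon$ has a density and $S_r$ is Lebesgue-null. So Rademacher's theorem and duality give $\nabla f_\varepsilon(x_\varepsilon)=(y_\varepsilon-x_\varepsilon)/|y_\varepsilon-x_\varepsilon|$ almost surely. Since $\E|g(z)-y_\varepsilon|\le W_1(P_g,P_r)+2\varepsilon\E|\xi|$, the claim follows from \eqref{eq_stab} and \eqref{eq_grad}.

(c) Write $V(\theta)=W_1(P_{g_\theta},P_r)$ and $e(z,y)=(g(z)-y)/|g(z)-y|$. Let $\theta_j\to\theta$, and let $(z,y_j)$ be optimal for $\theta_j$. These couplings satisfy \eqref{eq_stab}. Uniformly on the support of $P_z$,
\[
\Delta_j:=g_{\theta_j}-g_\theta=D_\theta g_\theta\,(\theta_j-\theta)+o(|\theta_j-\theta|).
\]
Convexity of the norm gives
\[
V(\theta_j)\ge V(\theta)+\E[e(z,y_j)\cdot\Delta_j].
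\]
The coupling $y=T(g(z))$ and dominated convergence give
\[
V(\theta_j)\le V(\theta)+\E[e(z,T(g(z)))\cdot\Delta_j]+o(|\theta_j-\theta|).
\]
By \eqref{eq_stab}, the two bounds differ by $o(|\theta_j-\theta|)$. Finally, $e(z,T(g(z)))=-\nabla\bar f(g(z))/k$ by \eqref{eq_grad}. \qed

\end{document}
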